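\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{lmodern,amsmath,amssymb,booktabs,tabularx}

\title{\textbf{Identifiability of degradation mechanisms from verified absences and unaffected sensors: exact recovery criterion and number of isolated explanations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seeded fault test fixes the signature of one degradation mechanism, provided that all other mechanisms are verified as healthy at the same time. A machine in service supplies weaker evidence. An inspection may clear one mechanism, or one sensor may be known not to respond to one mechanism. This paper determines when such separate checks can replace seeded fault tests. Inspections constrain the rows of an unknown transformation and sensors constrain the columns of its inverse, so the problem is nonlinear. Theorem 1 decides, from the numbers of checks alone, which signatures and intensities are recoverable for generic records. For $K$ mechanisms, $K(K-1)$ checks can remove all continuous ambiguity and still leave isolated explanations with opposite trends. For plans with $K-1$ checks per mechanism, Theorem 2 gives the exact maximum number of simple solutions as a sum over alternating sign matrices, and shows that all of them can be real. Over all plans without continuous ambiguity, the largest number of nonnegative explanations on an open set of records is $(\pi/2)^{K^2+O(K\log K)}$. Generically, one further verified absence, of a mechanism that can be named in advance, removes all but one of them.
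\end{abstract}

\section*{Nomenclature}

{\footnotesize
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$K$, $[K]$ & Number of mechanisms, $K\geq2$, and the set $\{1,\ldots,K\}$\\
$A$, $z$, $S$ & Reference signature matrix, intensity vector and passive support\\
$T$, $v_i$, $y_j$ & Change of intensity coordinates, row $i$ of $T$ and column $j$ of $T^{-1}$\\
$r_i$, $s_j$ & Numbers of absence checks on mechanism $i$ and sensor checks on mechanism $j$\\
$V_i$, $Y_j$, $n(u)$ & Intensity node, signature node and number of checks at node $u$\\
$E(M)$, $\delta(M)$, $d$ & Edges within a node set, its deficit and the largest deficit\\
$M_-$, $M_+$, $C$ & Smallest and largest sets of deficit $d$, and the core\\
$\nu(r)$, $Q_K$, $N_K$ & Solution count, its sum over $r$, and the largest number of explanations\\
\bottomrule
\end{tabularx}}

\section{Introduction}

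A maintenance action is directed at a mechanism, such as cooler fouling or filter clogging, whereas the sensors record the sum of all active mechanisms. BahooToroody and Abaei \cite{source} described every decomposition of this sum that remains when seeded fault tests label some of $K$ mechanisms. Each label requires $K-1$ simultaneous verified absences and removes $K-1$ dimensions of ambiguity. Their example with two mechanisms also uses a sensor known to be unaffected by one mechanism. Both kinds of evidence can be collected one item at a time, without seeding a fault. The question is which mixtures of them identify the mechanisms, and how many explanations survive when a mixture removes only the continuous ambiguity.

Earlier results fall into three groups. The first restricts one factor, or transfers knowledge of whole profiles between factors. Anderson and Rubin \cite{AR} identified factor loadings from $K-1$ zeros per column under a rank condition. Manne \cite{Manne} and Sawall et al.\ \cite{Sawall} proved resolution and complementarity theorems in curve resolution. The second group treats zeros in both factors. Zheng et al.\ \cite{ZRG} gave a sufficient condition for uniqueness with fixed supports. Krone and Kubjas \cite{KK} obtained necessary counting conditions for infinitesimal rigidity of nonnegative factorizations, where zeros act as inequalities. Mond et al.\ \cite{MSV} showed that the set of nonnegative factorizations can be disconnected. The third group concerns structural vector autoregressions. Rubio-Ram\'irez et al.\ \cite{RWZ} gave a triangular counting rule for exact identification, and Bacchiocchi and Kitagawa \cite{BK} studied isolated alternative solutions. Their unknown matrix is orthogonal, so restrictions on its inverse remain linear.

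This paper gives a necessary and sufficient condition for global recovery under separate checks on both factors. It also counts the isolated alternatives. The count uses the degree formula of Kazarnovskii \cite{Kaz}, as Brandt et al.\ \cite{Brandt} did for orthogonal groups. Real solutions are constructed by successive degeneration, a strategy used by Sottile \cite{Sottile} in Schubert calculus. The degeneration is closely related to the one that Knutson and Zinn-Justin \cite{KZJ} applied to matrix pairs with triangular products. The connection between attracting sets of torus actions and vertex models is known from Maulik and Okounkov \cite{MO}. Table~\ref{tab:prior} separates these precedents from the new results.

\begin{table}[!htbp]
\caption{Present results and their closest precedents.}
\label{tab:prior}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}p{0.19\textwidth}p{0.32\textwidth}X@{}}
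\toprule
\textbf{Result} & \textbf{Closest precedent} & \textbf{New element}\\
\midrule
Theorem 1(a) & Dimension under labels \cite{source}; matching decomposition \cite{DM} & Dimension for every mixture of separate checks\\
Theorem 1(b), (c) & Sufficient conditions \cite{AR,ZRG}; orthogonal case \cite{RWZ} & Necessary and sufficient global criterion for each signature and intensity\\
Corollary 2 & Extra observations in matrix completion \cite{PBN} & One check suffices, and the plan determines where it is needed\\
Theorem 2 & Degrees of groups \cite{Kaz,Brandt} and of lower-upper varieties \cite{KZJ} & Exact count under row and inverse-column restrictions, attained over the reals; sharp growth rate with nonnegative intensities\\
\bottomrule
\end{tabularx}
\end{table}

\section{Monitoring record and check hypotheses}

The sensor model of \cite{source} is $x=Az+Bg(w)+c_u+\varepsilon$ with $z\geq0$. The hypotheses LL0--LL2 of that paper are assumed, with no labelled mechanism. Thus healthy reference data determine the distribution of $Az$ in every cell, $A$ is constant with rank $K$, and $S$ spans $\mathbb R^K$. By Theorem 1 of \cite{source}, the decompositions that reproduce the signals are exactly $(AT^{-1},Tz)$, where $T$ is real and invertible and $Tz\geq0$ at every state that occurs. The alternative intensity of mechanism $i$ is $v_iz$. The alternative signature of mechanism $j$ is $Ay_j$.

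An \emph{absence check} on mechanism $i$ is a cell with one fixed state $z$ in which that mechanism is verified as healthy, so $z_i=0$. A \emph{sensor check} on mechanism $j$ is a sensor verified as unaffected by it. The row $b$ of $A$ for that sensor has $b_j=0$. An alternative must respect the same facts:
\begin{equation}
v_iz=0\quad\text{for each absence check on }i,\qquad
by_j=0\quad\text{for each sensor check on }j.
\label{eq:checks}
\end{equation}
The vectors $z$ and $b$ are the \emph{check vectors}. A \emph{plan} prescribes the numbers $r_i,s_j\in\{0,\ldots,K-1\}$ of checks.

\paragraph{CH1 (separate checks).}
Each check uses its own cell or its own sensor.

\paragraph{CH2 (no unverified absences).}
The support $S$ is a compact subset of the open positive orthant. In an absence check on $i$, every intensity other than $z_i$ is positive.

\medskip
Fix the plan and $S$. A \emph{record} is specified by its check vectors. Records form an open subset of the linear space $\mathcal D$ defined by the conditions $z_i=0$ and $b_j=0$. Unchecked sensors are arbitrary, subject to $\operatorname{rank}A=K$. A statement is \emph{generic} if it holds outside a proper algebraic subset of $\mathcal D$.

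A \emph{solution} is an invertible complex matrix satisfying Eq.~\eqref{eq:checks}. An \emph{explanation} is a real solution that keeps all intensities nonnegative. By CH2, every real solution near the identity $I$ is an explanation. Solutions are counted up to scaling of their rows.

A label on mechanism $j$ makes $y_j$ a multiple of the unit vector $e_j$. So do $K-1$ generic sensor checks. The additional sign condition of a label holds near $I$. Theorem 1 therefore also covers labelled mechanisms, with $s_j=K-1$.

\section{Explanations consistent with a plan of checks}

Form a graph with intensity nodes $V_1,\ldots,V_K$ and signature nodes $Y_1,\ldots,Y_K$. For $i\neq j$, the edge $ij$ joins $V_i$ to $Y_j$ and represents the entry $T_{ij}$. The \emph{direction} of $V_i$ is the line spanned by $v_i$, and that of $Y_j$ is the line spanned by $y_j$. A matrix $T$ \emph{moves} a node if its direction differs from the direction under $I$. A node is \emph{recoverable} if no explanation moves it. The corresponding intensity or signature is then known up to scale.

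Put $n(V_i)=r_i$ and $n(Y_j)=s_j$. For a node set $M$, let $n(M)$ be the sum of these numbers and let $E(M)$ be the set of edges with both ends in $M$. Define
\begin{equation}
\delta(M)=|E(M)|-n(M),\qquad d=\max_M\delta(M)\geq0.
\end{equation}
Counting edges gives $\delta(M\cup M')+\delta(M\cap M')\geq\delta(M)+\delta(M')$. Hence there are a smallest maximizer $M_-$ and a largest maximizer $M_+$.

Starting from $M_+$, repeatedly delete a node $u$ with at most $n(u)$ neighbours in the remaining set. The result is the \emph{core} $C$. It is the largest subset of $M_+$ in which every node $u$ has more than $n(u)$ neighbours, so the order of deletion is irrelevant. A deletion does not decrease $\delta$. Therefore $\delta(C)=d$ and $M_-\subseteq C$. The core is \emph{paired} if it contains both $V_k$ and $Y_k$ for some mechanism $k$.

\paragraph{Theorem 1 (exact recovery criterion).}
Under LL0--LL2, CH1 and CH2, the following statements hold for every plan.
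\begin{enumerate}
\item[(a)] Generically, the explanations form a set of dimension $K+d$. A node takes infinitely many directions on this set exactly when it belongs to $M_-$.
\item[(b)] Generically, every node outside $C$ is recoverable. If $C$ is not paired, the same holds for every node outside $M_-$.
\item[(c)] If $C$ is paired, there is a nonempty open set of records in which no node of $C$ is recoverable.
\end{enumerate}
Thus the generically recoverable nodes are exactly those outside $C$ when $C$ is paired, and exactly those outside $M_-$ otherwise.

\paragraph{Proof.}
Let $G_M$ be the group of invertible complex matrices that move no node outside $M$. Column $j$ of $T^{-1}$ is a multiple of $e_j$ exactly when column $j$ of $T$ is. Hence $G_M$ consists of the invertible matrices whose off-diagonal support lies in $E(M)$. Its dimension is $K+|E(M)|$.

First, fix disjoint node sets $N$ and $M$. Consider the matrices in $G_{N\cup M}$ that move every node of $M$, and list their directions at the nodes outside $N$. Two matrices give the same list exactly when they lie in the same coset $G_NT$. The lists therefore form a constructible set of dimension at most $|E(N\cup M)|-|E(N)|$. For a fixed list, each check at a node of $M$ imposes a nontrivial linear equation on its own check vector. These $n(M)$ equations are independent by CH1. The compatible pairs of a list and a complex record thus have dimension at most $\dim\mathcal D+\delta(N\cup M)-\delta(N)$. By the fibre dimension theorem, the lists compatible with a generic record have dimension at most
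\begin{equation}
\delta(N\cup M)-\delta(N),
\end{equation}
and there are none if this number is negative.

Every solution is covered by taking $M$ to be its set of moved nodes outside $N$. The choice $N=\varnothing$ bounds the dimension of the solution set by $K+d$. The choice $N=M_-$ shows that each node outside $M_-$ takes finitely many directions over all solutions. The choice $N=M_+$ shows that every solution lies in $G_{M_+}$.

Second, let $M$ be a maximizer and $M'\subseteq M$. The number of edges of $E(M)$ meeting $M'$ is
\begin{equation}
|E(M)|-|E(M\setminus M')|=n(M')+d-\delta(M\setminus M')\geq n(M').
\label{eq:hall}
\end{equation}
By Hall's theorem, the checks at nodes of $M$ can be assigned to distinct edges of $E(M)$, each incident with the node of its check. For $M=M_-$, the inequality is strict whenever $M'\neq\varnothing$. A spare edge can then also be reserved at any chosen node $u\in M_-$.

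Write $T=I+X$ with $X$ supported on $E(M_-)$. Checks outside $M_-$ hold automatically. At $X=0$, the other checks have differentials $\mathrm{row}_i(X)z$ and $-b\,\mathrm{col}_j(X)$. If each check vector is the unit vector selecting its assigned edge, these differentials and the coordinate of the spare edge are independent. They are therefore independent generically. The real solutions near $X=0$ then form a manifold of dimension $d$, on which the direction of $u$ has a nonzero differential. These solutions are explanations. Adding the $K$ positive row scales proves (a).

Third, suppose that a solution lies in $G_M$ and that $u$ has at most $n(u)$ neighbours in $M$. Its inverse also lies in $G_M$. The vector at $u$ therefore has at most $n(u)$ off-diagonal entries that can be nonzero. They satisfy $n(u)$ homogeneous linear equations with generic coefficients, so they vanish. Repeating this argument from $M_+$ places every solution in $G_C$.

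If $C$ is not paired, the matrices of $G_C$ are triangular after reordering the mechanisms. After row scaling they have the form $I+X$ with $X^2=0$, and their inverses are $I-X$. Equation~\eqref{eq:checks} is then homogeneous and linear in $X$. If a solution $I+X$ moves a node, the solutions $I+tX$ give that node infinitely many directions. The node must lie in $M_-$. This proves (b).

Part (c) requires a second explanation near the reference. Appendix A constructs it. \hfill$\square$

\medskip
If $q$ mechanisms are unlabelled, the others are labelled and there are no further checks, then $d=q(K-1)$. Part (a) reduces to Corollary 2 of \cite{source}.

\section{Complete recovery and the number of explanations}

The first corollary follows from Theorem 1, because $M_-$ is empty exactly when $d=0$. Appendix A proves Corollary 2, and Appendix B proves Theorem 2.

\paragraph{Corollary 1 (complete recovery).}
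A plan generically determines all signatures and intensities up to positive scale if and only if $d=0$ and its core is not paired.

\medskip
The condition $d=0$ requires at least $K(K-1)$ checks. If it holds with exactly this number, $M_+$ contains all nodes. The first deletion then needs a node with $K-1$ checks. A completely identifying plan of minimum size must therefore concentrate the evidence of a full label on one signature or one intensity. One additional check removes this requirement.

\paragraph{Corollary 2 (one further check).}
If $d=0$ and the core is paired, there is a mechanism, determined by the plan alone, on which one further absence check gives generic complete recovery.

\medskip
Without this check, the number of explanations can be large. Call a plan \emph{balanced} if $r_i+s_i=K-1$ for every $i$. It has as many equations as there are unknowns up to scale. A solution is \emph{simple} if the Jacobian of this square system is nonsingular.

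An \emph{alternating sign matrix} is a $K\times K$ matrix whose partial row and column sums lie in $\{0,1\}$ and whose full row and column sums equal one. Let $\mu_i$ be the number of entries $-1$ in row $i$. Let $\alpha_i$ be the number of zero entries in row $i$ at which the partial row sum from the left differs from the partial column sum from the top. With sums over all alternating sign matrices $W$, define
\begin{equation}
\nu(r)=\sum_W\prod_{i=1}^K\binom{2\mu_i}{r_i-\alpha_i},
\qquad
Q_K=\sum_W4^{\mu_1+\cdots+\mu_K}=\sum_{r\in\{0,\ldots,K-1\}^K}\nu(r).
\label{eq:nu}
\end{equation}
Binomial coefficients outside their usual range are zero. The first values of $Q_K$, for $K=2,3,4$, are $2$, $10$ and $120$.

Let $N_K$ be the largest number $N$ such that, for some plan with $d=0$ and some $S$, a nonempty open set of records has at least $N$ explanations up to scale.

\paragraph{Theorem 2 (number of isolated explanations).}
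\begin{enumerate}
\item[(a)] For a balanced plan, the maximum number of simple solutions over all complex check vectors is exactly $\nu(r)$. There are real check vectors with $\nu(r)$ simple real solutions.
\item[(b)] For $K\geq5$,
\begin{equation}
\frac{Q_{K-3}}{(K-3)^{K-3}}\leq N_K\leq2^KQ_K.
\label{eq:bounds}
\end{equation}
Consequently, $N_K=(\pi/2)^{K^2+O(K\log K)}$.
\end{enumerate}

Part (a) places no sign restriction on the check vectors or the solutions. Part (b) counts only explanations with nonnegative intensities. Since it concerns open sets of records, the ambiguity survives small changes in the states and signatures. Table~\ref{tab:plans} compares four plans of equal size.

\begin{table}[!htbp]
\caption{Plans with four mechanisms and twelve checks.}
\label{tab:plans}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}llclX@{}}
\toprule
$r$ & $s$ & $d$ & \textbf{Core} & \textbf{Outcome}\\
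\midrule
$(0,0,0,0)$ & $(3,3,3,3)$ & 0 & $\varnothing$ & Complete recovery, as with four labels\\
$(1,1,1,1)$ & $(3,3,1,1)$ & 0 & $V_1,V_2,Y_3,Y_4$ & Complete recovery, although deletion of single nodes stalls\\
$(1,1,1,1)$ & $(2,2,2,2)$ & 0 & All nodes & Ambiguous on an open set; $\nu(r)=7$\\
$(3,3,0,0)$ & $(3,3,0,0)$ & 2 & $V_3,V_4,Y_3,Y_4$ & Mechanisms 3 and 4 mix continuously\\
\bottomrule
\end{tabularx}
\end{table}

\section{Example with three mechanisms and no seeded fault}

\paragraph{Example 1 (opposite trends).}
Let sensor $j$ be unaffected by mechanism $j$, and let cell $i$ be verified as free of mechanism $i$. This plan has $d=0$, a core containing all six nodes, and $\nu(1,1,1)=2$. With the inspected states as the columns of $Z$, take
\[
A=\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad
Z=\begin{bmatrix}0&1&2\\2&0&1\\1&2&0\end{bmatrix},\qquad
T=Z^{-1}A=\frac19\begin{bmatrix}5&-1&2\\2&5&-1\\-1&2&5\end{bmatrix}.
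\]
The six linearized checks express every off-diagonal entry of $X$ through $X_{12}$ and give $X_{12}=8X_{12}$. The reference is therefore locally unique up to scale.

However, $AZ=ZA$, and both matrices have zero diagonals. The signatures $Z$ and inspected states $A$ pass the same checks. Let $S$ consist of $(3,3,3)$, $(4,7,2)$ and $(3,3,6)$. Their images under $T$ are $(2,2,2)$, $(17,41,20)/9$ and $(24,15,33)/9$, so $T$ is an explanation. From the first passive state to the second, the reference intensity of mechanism 1 rises and that of mechanism 3 falls. The second explanation reverses both trends.

\section{Implications for inspection planning}

A record is decision sufficient in the sense of \cite{source} when all its explanations lead to the same maintenance decision. Under labels alone, dimension $K$ implies that only the scales are unknown. Under mixed checks this implication fails. A rank test or a local sensitivity analysis at the fitted decomposition would miss the second explanation in Example 1.

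\subsection{A minimum-cut test for a plan}

\paragraph{Step 1.}
Build a network with an arc of capacity one from a source to each edge $ij$, infinite arcs from $ij$ to $V_i$ and $Y_j$, and an arc of capacity $n(u)$ from each node $u$ to a sink. The cheapest cut with the node set $M$ on its source side has capacity $K(K-1)-\delta(M)$. The smallest and largest minimum cuts therefore give $d$, $M_-$ and $M_+$.

\paragraph{Step 2.}
Compute the core and read the recoverable nodes from Theorem 1.

\paragraph{Step 3.}
If $d=0$ and the core is paired, add an absence check at an intensity node of a last cycle, as defined in Appendix A.

\medskip
These steps take time polynomial in $K$ and need no measurements.

\section{Limitations and conclusions}

The results concern exact population records. They give no conditioning bounds, and the records constructed for Theorem 2 involve widely separated scales. Theorem 1(c) shows ambiguity on an open set, but other records of the same plan may have a unique explanation. The exact formula in Theorem 2(a) covers balanced plans only.

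Hypothesis CH1 cannot simply be dropped. In the second plan of Table~\ref{tab:plans}, let the checks at $V_1,V_2$ share one cell and those at $Y_3,Y_4$ share one sensor. The remaining $2\times2$ block of $X$ must then annihilate only one vector on each side. A nonzero matrix of rank one does so, and continuous ambiguity appears. General patterns of shared checks are not treated here.

Under the stated hypotheses, inspections and unaffected sensors can replace seeded fault tests. Once the counting condition $d=0$ holds, the only obstruction is a mechanism whose signature and intensity both remain in the core. This obstruction can leave $(\pi/2)^{K^2+O(K\log K)}$ explanations, and one correctly placed check generically removes it.

\section*{Appendix A. Second explanations and their removal}

\paragraph{Orientation of the core.}
Assign the checks in $C$ to distinct edges of $E(C)$ by Eq.~\eqref{eq:hall}. Put $F=C\setminus M_-$. Exactly $n(F)$ edges of $E(C)$ meet $F$, so all of them are assigned to checks in $F$. The $d$ unassigned edges lie within $M_-$. Give each an auxiliary check at one of its ends. Direct every edge away from the node of its check. No edge leads from $M_-$ to $F$. A node $u\in F$ has $n(u)$ outgoing edges and more than $n(u)$ neighbours. It therefore has an incoming edge from $F$, and it can be reached from a directed cycle in $F$.

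A cycle has at least two nodes of each type, so every node of $C$ is adjacent to it. Hence, of any two directed cycles, at least one reaches the other. If $F\neq\varnothing$, there are thus a \emph{first} cycle, which reaches every cycle, and a \emph{last} cycle, which every cycle reaches. A first cycle lies in $F$ and reaches all of $F$. By adjacency, it also reaches all of $M_-$.

\paragraph{Theorem 1(c).}
If $F=\varnothing$, part (a) applies. Otherwise fix a first cycle $\mathcal Z$. The second explanation is obtained by bifurcation from a simple eigenvalue \cite{CR}, carried out directly below.

First, choose an incoming edge $\hat u$ for each $u\in C$. On $\mathcal Z$, take the cycle edge. Elsewhere, take the last edge of a shortest path from $\mathcal Z$. Choose a real matrix $X^*$ supported on $E(C)$, negative on edges leaving intensity nodes and positive on edges leaving signature nodes, such that
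\begin{equation}
\beta=\sum_{ij\in\mathcal Z}\ \sum_l\frac{X^*_{il}X^*_{lj}}{|X^*_{ij}|}\neq0.
\label{eq:beta}
\end{equation}
This is where pairing is used. Let $V_k,Y_k\in C$. These nodes are not adjacent, so a cycle of length four contains at most one of them. In a longer cycle they meet at most four edges. Some edge $ij$ of $\mathcal Z$ therefore has $i,j\neq k$, and $ik,kj\in E(C)$. The sum in Eq.~\eqref{eq:beta} is thus a nonempty signed sum of distinct Laurent monomials in the entries of $X^*$. It does not vanish identically on the prescribed orthant.

Second, let $T=I+X$ with $X$ supported on $E(C)$. For an edge $f$ at an intensity node $u$, put $\xi^u_f=X_f$. At a signature node, put
\[
\xi^u_f=-(T^{-1})_f=X_f-(X^2)_f+O(\|X\|^3).
\]
For each edge $f$ leaving $u$, choose its check equation to be
\[
\Phi_f(X)=\frac{\xi^u_f}{X^*_f}-\frac{\xi^u_{\hat u}}{X^*_{\hat u}}=0.
\]
This has the form of Eq.~\eqref{eq:checks}. At an intensity node both coefficients are negative, so the check state can be taken nonnegative. Checks outside $C$ hold automatically. Give them any vectors satisfying CH2.

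The linearized equations are $X_f/X^*_f=X_{\hat u}/X^*_{\hat u}$. Omit the equation of one edge $f_0\in\mathcal Z$. The others still force all these ratios to agree. They are therefore independent, with kernel spanned by $X^*$, and the corresponding nonlinear equations define an analytic curve $X(t)=tX^*+O(t^2)$. In the sum of $\Phi_f$ over $\mathcal Z$, each cycle edge occurs once at its tail and once at its head. Along the curve,
\[
\Phi_{f_0}=\sum_{f\in\mathcal Z}\Phi_f
=\sum_{f\in\mathcal Z}\frac{\xi_f^{\mathrm{tail}}-\xi_f^{\mathrm{head}}}{X^*_f}
=-\beta t^2+O(t^3).
\]

Third, make the check states satisfy CH2. In each state for a check at $V_i\in C$, add a small positive number to all entries other than entry $i$. Then adjust one of its two originally positive entries to restore $\mathrm{row}_i(X^*)z=0$. All differentials still annihilate $X^*$. By continuity, the equations other than $\Phi_{f_0}$ still define a curve $tX^*+O(t^2)$, on which $\Phi_{f_0}=-\beta't^2+O(t^3)$ with $\beta'\neq0$. Fix this perturbation.

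Finally, add $\eta\,\xi^u_{f_0}/X^*_{f_0}$ to $\Phi_{f_0}$, where $u$ is the tail of $f_0$ and $\eta$ is small. Along the curve, the last equation becomes
\[
t\bigl(\eta-\beta't+O(|\eta t|+t^2)\bigr)=0.
\]
It has a simple root $t=\eta/\beta'+O(\eta^2)$. For small $\eta\neq0$, the resulting $T$ is near $I$ and keeps all unverified intensities strictly positive. Its entries on $E(C)$ are all nonzero, so it moves every node of $C$. The square system $(\Phi_f)$ has a nonsingular Jacobian there. By the implicit function theorem, this explanation persists under small changes of all check vectors. Discarding the auxiliary checks gives the required open set of records. \hfill$\square$

\paragraph{Corollary 2.}
Here $F=C$ and there are no auxiliary checks. Add a check at an intensity node $u$ of a last cycle. The largest deficit remains zero, and the new maximizers are the old ones that omit $u$. The new core $C'$ is one of them. It lies in $C$, by the description of $C$ as a largest subset.

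In the old orientation, $n(C')=|E(C')|$ implies that no edge leaves $C'$. Each node of $C'$ has more neighbours in $C'$ than outgoing edges, so it has an incoming edge from $C'$. If $C'$ were nonempty, it would contain a directed cycle. That cycle reaches $u\notin C'$, which is impossible. Hence $C'=\varnothing$, and Corollary 1 applies. \hfill$\square$

\section*{Appendix B. Counting the solutions}

Check vectors are arbitrary in this appendix. If they admit a solution $T_0$, replacing $z$ by $T_0z$ and $b$ by $bT_0^{-1}$ puts them in $\mathcal D$ without changing any count.

\paragraph{Lemma B.1 (degree).}
The variety $\mathcal G=\{(T,T^{-1})\}\subset\mathbb C^{2K^2}$ has degree $2^KQ_K$. Moreover, $Q_K=(\pi/2)^{K^2+O(K)}$.

\paragraph{Proof.}
The variety is the image of a faithful representation of $GL_K$ with weights $\pm e_i$. Put $\Delta(x)=\prod_{i<j}(x_i-x_j)$ and $D=K!\prod_{k<K}(k!)^2$. Kazarnovskii's formula \cite{Kaz}, stated as Theorem 2.4 in \cite{Brandt}, gives the first equality in
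\[
\deg\mathcal G=\frac{(K^2)!}{D}\int_{\|x\|_1\leq1}\Delta(x)^2\,dx
=\frac1D\int_{\mathbb R^K}\Delta(x)^2e^{-\|x\|_1}\,dx.
\]
The second follows because $\Delta^2$ is homogeneous of degree $K^2-K$. By the Izergin--Korepin formula, in the form of Eqs.~(1.7) and (1.10) of \cite{BB}, the last expression is the domain wall partition function of the six-vertex model with weights $1,1,2$. This is the sum over alternating sign matrices with weight two for each nonzero entry, which equals $2^KQ_K$. By Theorem 2 of Bleher and Bothner \cite{BB}, it is asymptotic to a positive constant times $(\pi/2)^{K^2}K^{1/12}$. \hfill$\square$

\paragraph{Lemma B.2 (real solutions).}
For every balanced plan, some real check vectors have at least $\nu(r)$ simple real solutions.

\paragraph{Proof.}
Up to row scaling, $T$ is equivalent to the list of rank one idempotents $\Pi_i=y_iv_i$. They satisfy $\Pi_i\Pi_j=0$ for $i\neq j$. The checks on mechanism $i$ involve only $\Pi_i$. The list is constructed one mechanism at a time.

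First, let $\mathcal P_m$ be the manifold of real $K\times K$ idempotents of rank $m$. It has dimension $2m(K-m)$. Let $\kappa$ be conjugation by $\mathrm{diag}(2,2^2,\ldots,2^K)$, which multiplies entry $(l,h)$ by $2^{l-h}$. For $J\subseteq[K]$ with $|J|=m$, the matrix $\mathrm{diag}(1_J)$ is a fixed point. Its tangent space consists of the entries $(l,h)$ with exactly one index in $J$, so it is hyperbolic. Its stable manifold $\mathcal U(J)$ consists of the upper triangular idempotents with diagonal $1_J$. Its unstable manifold $\mathcal L(J)$ consists of the lower triangular ones. Both have dimension $m(K-m)$.

The lists $(\Pi_1,\ldots,\Pi_m)$ of mutually annihilating rank one idempotents form one conjugation orbit, of dimension
\[
K^2-m-(K-m)^2=m(K-1)+m(K-m).
\]
A \emph{partial solution of type $J$} is such a list that passes its $m(K-1)$ checks and has its sum in $\mathcal U(J)$. This is again a square system. For $m=K$ the sum is $I$, and partial solutions are solutions.

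Second, fix the checks for mechanism $m$ by requiring
\begin{equation}
y=\bigl(\tau^l\phi(l)\bigr)_{l\in[K]},\quad\deg\phi\leq r_m,
\qquad
v=\bigl(\psi(l)\bigr)_{l\in[K]},\quad\deg\psi\leq K-1-r_m,
\label{eq:poly}
\end{equation}
for polynomials $\phi,\psi$ and a large fixed $\tau$. These are $K-1-r_m$ linear conditions on the column $y$ and $r_m$ on the row $v$. In the rest of this proof, $y_l$ and $v_l$ denote their entries.

Write $J'\prec J$ if $|J'|=m-1$, $|J|=m$ and the partial sums $c_l$ of $\sigma=1_J-1_{J'}$ lie in $\{0,1\}$, with $c_0=0$. Let $\mu$ count the entries $-1$ of $\sigma$. Call $l$ \emph{marked} if $\sigma_l=0$ and $1_J(l)\neq c_l$, and let $\alpha$ count the marked positions. Consider the pairs $(P',\Pi)\in\mathcal P_{m-1}\times\mathcal P_1$ with $P'\Pi=\Pi P'=0$, and impose
\begin{equation}
P'\in\mathcal L(J'),\qquad
\Pi=yv\text{ satisfies Eq.~\eqref{eq:poly}},\qquad
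P'+\Pi\in\mathcal U(J).
\label{eq:step}
\end{equation}
The pairs form a manifold of dimension $2(m-1)(K-m+1)+2(K-m)$. This equals the number $(m-1)(K-m+1)+(K-1)+m(K-m)$ of conditions. The claim is that Eq.~\eqref{eq:step} has at least $\binom{2\mu}{r_m-\alpha}$ simple real solutions.

Let $R$ be the polynomial of degree at most $K-1$ with $R(l)=\sigma_l\tau^{-l}$ on $[K]$. If $l_0$ is the first position with $\sigma_{l_0}\neq0$, then $\tau^{l_0}R$ tends to the Lagrange basis polynomial at $l_0$ as $\tau\to\infty$. For large $\tau$, and for all of the finitely many $\sigma$, the polynomial $R$ therefore has $K-1$ distinct real roots. They are the positions with $\sigma_l=0$ and $2\mu$ further roots. Let $\phi$ be monic, with the marked positions and any $r_m-\alpha$ further roots as its roots. Put $\psi=R/\phi$. Then $y_lv_l=\sigma_l$ and $vy=1$, so $\Pi=yv$ is idempotent. Different choices give different $\Pi$. Checking the three possible values of an entry of $\sigma$ gives
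\begin{equation}
y_l\neq0\ \Rightarrow\ 1_J(l)=c_l,
\qquad
v_h\neq0\ \Rightarrow\ 1_J(h)=1-c_{h-1}.
\label{eq:rule}
\end{equation}

Let $P$ be $\mathrm{diag}(1_J)$ plus the strictly upper triangular part of $\Pi$. Then $P'=P-\Pi$ is lower triangular with diagonal $1_{J'}$. Multiplication, using $y_kv_k=\sigma_k$, shows that
\[
y_lv_h\bigl(1_J(l)-c_l+1_J(h)+c_{h-1}-1\bigr)
\]
equals $(P^2-P)_{lh}$ for $l<h$ and $-(P'^2-P')_{lh}$ for $l>h$. It vanishes by Eq.~\eqref{eq:rule}. Thus $P$ and $P'$ are idempotent, and $P'\Pi+\Pi P'=0$. Multiplying this identity by $\Pi$ on either side gives $P'\Pi=\Pi P'$, so both products vanish. Hence Eq.~\eqref{eq:step} holds.

For simplicity of this solution, let $(\dot P',\dot\Pi)$ solve the linearized system. Then $\dot P'$ is strictly lower triangular and $\dot P'+\dot\Pi$ is strictly upper triangular. The diagonal of $\dot\Pi$ is therefore zero. So $\dot\phi\psi+\phi\dot\psi$ has $K$ roots and vanishes identically. The polynomials $\phi,\psi$ are coprime and have the largest allowed degrees. Hence $\dot\phi=\lambda\phi$ and $\dot\psi=-\lambda\psi$ for a scalar $\lambda$. This gives $\dot\Pi=0$ and then $\dot P'=0$. The claim follows.

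Third, join the steps with the inclination lemma \cite[Chapter 2, Section 7]{PdM}. It concerns a disc that crosses the stable manifold of a hyperbolic fixed point transversally and has complementary dimension. The forward iterates of such a disc contain discs converging in $C^1$ to any prescribed compact disc in the unstable manifold.

Suppose that checks have been chosen for the first $m-1$ mechanisms. Near a simple partial solution of type $J'$, the lists passing these checks form a manifold. The sum map embeds a small piece of it as a disc transverse to $\mathcal U(J')$, of complementary dimension. Choose disjoint pieces for different partial solutions. Transform the old checks and lists by $\kappa^n$, and keep the new checks in Eq.~\eqref{eq:poly} fixed. For large $n$, each transformed disc contains a $C^1$ approximation to a compact disc of $\mathcal L(J')$ whose interior contains all the matrices $P'$ constructed above. The simple solutions of Eq.~\eqref{eq:step} persist when $\mathcal L(J')$ is replaced by this approximation.

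Each of them gives a partial solution of type $J$. It is simple. Indeed, a vector in the kernel of its Jacobian has $\dot P'=\dot\Pi=0$, and the sum map is an immersion on the old piece. These partial solutions are distinct, because they use disjoint old pieces or lie near different solutions of Eq.~\eqref{eq:step}. One large $n$ serves all of the finitely many choices. For $m=1$, Eq.~\eqref{eq:step} applies directly with $P'=0$.

By induction, each chain $\varnothing\prec J_1\prec\cdots\prec J_K=[K]$ contributes $\prod_m\binom{2\mu_m}{r_m-\alpha_m}$ simple real solutions. These chains correspond exactly to the alternating sign matrices, with rows $1_{J_m}-1_{J_{m-1}}$. Their total contribution is $\nu(r)$. \hfill$\square$

\paragraph{Theorem 2(a).}
Let $N(r)$ be a number of simple complex solutions attained by the balanced plan $r$. The check vectors giving at least $N(r)$ simple solutions form a nonempty set that is constructible and open in the Euclidean topology. Generic check vectors therefore belong to it.

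Choose generic vectors $z_{ik}$ and $b_{ik}$ for $i,k\in[K]$. For each $r$, use the absence checks $z_{ik}$ with $k\leq r_i$ and the sensor checks $b_{ik}$ with $k\geq r_i+2$. This system has at least $N(r)$ simple solutions. It does not involve the vectors with $k=r_i+1$. By genericity, $v_iz_{i,r_i+1}$ and $b_{i,r_i+1}y_i$ are nonzero at these solutions.

Now intersect $\mathcal G$ with the $K^2$ affine hyperplanes
\begin{equation}
\eta^{3k}v_iz_{ik}+\eta^{-3k}b_{ik}y_i=\eta^{-1},\qquad i,k\in[K].
\label{eq:slice}
\end{equation}
Substitute $v_i=\eta^{-\theta_i}\bar v_i$ and $y_i=\eta^{\theta_i}\bar y_i$, with $\theta_i=3(r_i+1)\pm1$. Divide each equation by its lowest power of $\eta$. At $\eta=0$, the equations with $k\neq r_i+1$ become the checks of plan $r$. The equation with $k=r_i+1$ becomes $\bar v_iz_{ik}=1$ or $b_{ik}\bar y_i=1$, according to the sign. It fixes the scale of row $i$.

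For small $\eta>0$, the implicit function theorem thus gives $N(r)$ isolated solutions of Eq.~\eqref{eq:slice} for every $r$ and each of the $2^K$ choices of signs. Different choices give different orders of magnitude for some row, so these points are distinct. By B\'ezout's inequality and Lemma B.1,
\[
2^K\sum_rN(r)\leq\deg\mathcal G=2^K\sum_r\nu(r).
\]
Lemma B.2 allows $N(r)\geq\nu(r)$ for every $r$. Hence no plan can exceed $\nu(r)$, and Lemma B.2 attains this number over the reals. \hfill$\square$

\paragraph{Lemma B.3 (nonnegative intensities).}
If a balanced plan for $K$ mechanisms has $N\geq1$ simple real solutions for some real check vectors, then $N_{K+3}\geq N$.

\paragraph{Proof.}
Choose $z^\circ\in\mathbb R^K$ on which no row of these solutions vanishes. Scale each solution so that $Tz^\circ=\mathbf1$. Let $H$ be the $K\times3$ matrix with rows $H_l=(l^2,-2l,1)$, and put
\[
\widetilde T=\begin{bmatrix}T&H\\0&I_3\end{bmatrix}.
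\]
Write extended states as $(z,\zeta)$. Extend each sensor check to $(b,0)$. Give an old mechanism $i$ a set of $r_i+3$ absence checks spanning the space $\mathcal A_i$ generated by its old check states $(z,0)$ and the vectors $(-(H_i\zeta)z^\circ,\zeta)$, $\zeta\in\mathbb R^3$. Give the new mechanism $K+h$ a set of $K+2$ absence checks spanning the hyperplane $\zeta_h=0$.

These checks force the new rows to be multiples of $(0,e_h^\top)$ and the old rows to have the form $(v_i,(v_iz^\circ)H_i)$. The remaining equations are exactly the old ones. Each $\widetilde T$ is therefore a simple solution of a square system with $(K+3)(K+2)$ checks.

It remains to choose the spanning states. For $\zeta^{(i)}=(1,i,i^2)^\top$,
\[
H_l\zeta^{(i)}=(l-i)^2.
\]
Hence $(0,\zeta^{(i)})\in\mathcal A_i$, and every $\widetilde T$ maps this vector to one that is positive in all entries except entry $i$. Choose a basis of $\mathcal A_i$ close to it. For mechanism $K+h$, choose a basis close to $(\lambda z^\circ,\mathbf1-e_h)$, with $\lambda$ large. Its images are positive except in entry $K+h$. Let $S$ be a small closed ball around $(\lambda z^\circ,\mathbf1)$.

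Take one $\widetilde T$ as the reference, and add unchecked sensors to obtain full rank. The record satisfies CH1 and CH2 and has $N$ explanations. They persist in nearby records, by simplicity and strict positivity. The reference also stays isolated up to scale, so $d=0$ by Theorem 1(a). \hfill$\square$

\paragraph{Theorem 2(b).}
There are $(K-3)^{K-3}$ balanced plans for $K-3$ mechanisms. By Eq.~\eqref{eq:nu}, one of them has $\nu(r)\geq Q_{K-3}/(K-3)^{K-3}$. Lemmas B.2 and B.3 give the lower bound in Eq.~\eqref{eq:bounds}.

If $d=0$, the first step in the proof of Theorem 1 shows that a generic record has finitely many complex solutions up to scale. Normalize them by $Tz^\circ=\mathbf1$ for a suitable $z^\circ$. They then form a finite affine linear section of $\mathcal G$, so there are at most $\deg\mathcal G=2^KQ_K$ of them. Every nonempty open set contains a generic record. This gives the upper bound, and Lemma B.1 gives the growth rate. \hfill$\square$

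\end{document}
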